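# How Sequential Is Group Fairness? Tight Round Bounds for Black-Box Reductions with Approximate Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golrezaei, Niazadeh, Patel and Susan enforce group fairness constraints by repeatedly reweighting $L$ groups and calling a $\gamma$-approximation oracle for the weighted problem. We determine how much of this interaction must be sequential. Suppose that rewards lie in $[0,1]$, every group has threshold $\tau$, and the thresholds are feasible. A black-box reduction makes $q$ oracle calls per round, uses only the actions returned, and must give each group a $\beta$ fraction of its threshold. We prove that, even offline, it needs

$$\Omega\Big(\min\Big\{\frac1\tau,\ 1+N^{1/3}+(1-\gamma)^2N\Big\}\Big)\ \text{ rounds},\qquad N=\frac{\beta L}{\ln (qL)} .$$

A randomized offline reduction matches this bound within $O(\log^3L)$ when $\gamma\ge 1/2$, $\gamma-\beta$ is at least a positive constant, and $q$ is at least a suitable constant times $L^2$. For constant $\beta$, $\tau\le 1/L$ and polynomial $q$ in this range, an exact oracle needs $\widetilde\Theta(L^{1/3})$ rounds. A worst-case $(1-1/e)$-approximate oracle needs $\widetilde\Theta(L)$ rounds, nearly as many as with one call per round.

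## 1 Introduction

A platform that serves many demographic groups may want to guarantee each of them a minimum expected reward. Usually it already has a solver for its underlying combinatorial problem, and would like to add fairness without redesigning that solver. [Golrezaei *et al.*, 2024] show how to do so. A dual player weights the groups, an approximation oracle optimizes the weighted reward, and the dual player shifts weight toward the groups that were served poorly. Up to additive errors, both the objective and the constraints inherit the oracle's factor $\gamma$.

That factor is already the best possible with one group. The interaction, however, seems to leave room for improvement, because every set of weights waits for the previous answer. A platform can run many copies of its solver at once. Could it try many weightings in parallel and finish after a few rounds?

We show that the answer depends sharply on the accuracy of the oracle. Parallel calls to an exact oracle give a polynomial speedup when thresholds are small. For any fixed $\gamma\in[1/2,1)$, polynomially many parallel calls save at most polylogarithmic factors in the worst case.

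### 1.1 Problem Formulation and Examples

Let $\mathcal C$ be a finite set of actions and let $L\ge2$. Group $i\in[L]$ has a reward function $f^i:\mathcal C\to[0,1]$ and a threshold $\tau^i\in[0,1]$. For a lottery $P\in\Delta(\mathcal C)$, write $f^i(P)=\mathbb E_{x\sim P}f^i(x)$. The benchmark of [Golrezaei *et al.*, 2024] is

$$\mathrm{OPT}=\max_{P\in\Delta(\mathcal C)}\sum_i f^i(P)\quad\text{s.t.}\quad f^i(P)\ge\tau^i\quad\forall i\in[L].\tag{1}$$

As in that paper, we assume that (1) is feasible. We study the offline problem, and Remark 2 transfers our lower bound to their online framework. Throughout, $\varepsilon=1-\gamma$ and $w(S)=\sum_{i\in S}w_i$.

**Definition 1 ($\gamma$-oracle).** Given a nonzero $w\in\mathbb R^L_{\ge0}$, a $\gamma$-oracle returns an action $x$ and its reward vector $(f^i(x))_i$, such that
$$\sum_iw_if^i(x)\ \ge\ \gamma\max_{x'\in\mathcal C}\sum_iw_if^i(x').$$

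**Definition 2 (Black-box reduction).** An $(r,q)$-reduction is a randomized algorithm that knows $L$, $\gamma$ and the thresholds. In each of $r\ge1$ rounds it submits at most $q$ weight vectors and then receives the answers. It outputs a lottery $P$ over the returned actions. Its computation is otherwise unrestricted. It is *$\beta$-fair* if $\mathbb E f^i(P)\ge\beta\tau^i$ for all $i$, on every feasible instance and with every $\gamma$-oracle.

**Example 1 (Paths).** With additive rewards on paths in a directed acyclic graph, dynamic programming is an oracle with $\gamma=1$.

**Example 2 (Submodular maximization).** For monotone submodular rewards under a cardinality constraint, the greedy algorithm is an oracle with $\gamma=1-1/e$.

**Example 3 (Budgeted selection).** For additive rewards under a knapsack constraint, an approximation scheme lets the platform choose $\varepsilon$.

### 1.2 Our Contributions

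Define
$$N=\frac{\beta L}{\ln(qL)},\qquad Q=\min\Big\{\frac1\tau,\ 1+N^{1/3}+\varepsilon^2N\Big\}.$$

- **A lower bound (Theorem 1).** When all thresholds equal $\tau$, every $\beta$-fair reduction needs $\Omega(Q)$ rounds. This holds even if the reduction ignores the objective and the oracle is a fixed deterministic function of the weights.
- **A parallel reduction (Theorem 2).** For $\gamma\ge1/2$, fixed $\delta>0$ and $q\ge C_\delta L^2$, we attain the factor $\gamma-\delta$ in both the objective and the constraints. The reduction takes $\widetilde O_\delta(L^{1/3}+\varepsilon^2L)$ rounds, however small the thresholds are.
- **Tightness (Corollary 1).** Under the same conditions, and for every $\beta\le\gamma-\delta$, the optimal number of rounds is $Q$ up to a factor $O_\delta(\log^3L)$.

## 2 Related Work

**Sequential reductions.** The constraints of (1) form a fractional covering problem. For constant accuracy and constant $\gamma$, multiplicative weights solves it with $\widetilde O(1/\tau)$ sequential calls [Plotkin *et al.*, 1995]. Width-independent methods use $\widetilde O(L)$ calls [Grigoriadis *et al.*, 2001; Jansen, 2006]. Reductions for robust and fair lotteries appear in [Kawase and Sumita, 2019; Tang and Yuan, 2023]. [Klein and Young, 2015] prove lower bounds on the total number of calls, which do not preclude making the calls in parallel. Explicitly given positive linear programs can be solved approximately in polylogarithmic depth [Luby and Nisan, 1993; Young, 2001], but those algorithms read every column. Our weight updates follow the width-independent scheme of [Garg and Könemann, 2007; Young, 2001].

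**Parallel optimization with exact oracles.** Lower bounds in which each round reveals one hidden block go back to [Karp *et al.*, 1988; Nemirovski, 1994]. They also appear in [Balkanski and Singer, 2018; Diakonikolas and Guzmán, 2019; Chakrabarty *et al.*, 2021], often with exponent $1/3$. Our lower bound uses this template.

On the algorithmic side, Gaussian smoothing is used by [Duchi *et al.*, 2012; Bubeck *et al.*, 2019], and [Carmon *et al.*, 2023] reuse Gaussian queries at nearby points through a change of measure. We borrow both ideas. The closest upper bound is that of [Chakrabarty *et al.*, 2023], who minimize an $\ell_\infty$-Lipschitz convex function over a $d$-dimensional box to constant accuracy in $\widetilde O(d^{1/3})$ rounds. Our case $\gamma=1$ is a covering analogue of their result. An approximate oracle does not supply the subgradients that their method uses.

**Parallel boosting.** Parallel calls to a weak learner give very limited savings [Karbasi and Larsen, 2024; Lyu *et al.*, 2024; da Cunha *et al.*, 2024]. Our conclusion for fixed $\gamma<1$ is similar in spirit. A weak learner, however, only has to clear a fixed bar. A $\gamma$-oracle must compete with every action, including those it is trying to hide.

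To our knowledge, no earlier work determines how the number of rounds depends on the approximation factor. The term $\varepsilon^2N$, in both bounds, is the main new feature of our result.

## 3 Our Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $L\ge2$, $q\ge1$ and $\gamma,\beta,\tau\in(0,1]$. If an $(r,q)$-reduction is $\beta$-fair on instances with $\tau^1=\dots=\tau^L=\tau$, then $r\ge cQ$. This remains true if the reduction only has to work with oracles that are deterministic functions of the query.*

We split the groups into random blocks and arrange that each round reveals at most one new block. Every action may also serve $k$ groups of its choice. This option makes it useless to probe with a few large weights.

### 3.1 The Instance

By adding idle rounds, we may assume $r\ge5$. Set
$$m=2r,\qquad \eta=\max\Big\{\frac1m,\frac\varepsilon7\Big\},\qquad \tau_0=\frac{e^{-4}}{2m},\qquad k=\Big\lfloor\frac{\beta\tau_0L}{4}\Big\rfloor .$$
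If $\tau>\tau_0$, then $r=\Omega(1/\tau)$. If $k=0$, then $r=\Omega(1+\beta L)=\Omega(1+N)$. In both cases the theorem holds. So assume $\tau\le\tau_0$ and $k\ge1$, which also gives $m\le L$. We build an instance with threshold $\tau_0$. Multiplying its rewards by $\tau/\tau_0$ gives one with threshold $\tau$.

Assign each group independently and uniformly to one of $m$ blocks $A_1,\dots,A_m$. There are two cases.

- In the *exact case*, $\varepsilon\le7/m$. Put $c_j=e^{-4j/m}$. Here $\eta=1/m\le 1/10$.
- In the *inexact case*, $\varepsilon>7/m$. Put $c_j=1$. Here $\gamma=1-7\eta$.

An action is a pair $(j,S)$ with $j\in[m]$, $S\subseteq[L]$ and $|S|\le k$. Its rewards are
$$f^i(j,S)=\begin{cases}c_j&i\in S,\\ c_j/2& i\in A_j\setminus S,\\ 0&\text{otherwise.}\end{cases}$$
The uniform lottery on $(1,\emptyset),\dots,(m,\emptyset)$ gives every group at least $\tau_0$. Hence the instance is feasible for every partition.

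Fix a query $w$, and let
$$v_j=\max_{|S|\le k}\big\{w(S)+\tfrac12w(A_j\setminus S)\big\}.$$
The optimal weighted reward is $\max_jc_jv_j$.

Let $H$ be a set of $k$ groups of largest weight, with ties broken by index. Put $M=w(H)>0$, $\theta=\min_{i\in H}w_i\le M/k$, and $\bar w_i=\min\{w_i,\theta\}$. Then
$$v_j^-:=M+\tfrac12\bar w(A_j\setminus H)\ \le\ v_j\ \le\ M+\tfrac12\bar w(A_j)=:v_j^+.\tag{2}$$
The first inequality follows by taking $S=H$. For the second, write $w_i=\bar w_i+(w_i-\theta)_+$. Every $S$ with $|S|\le k$ then satisfies
$$w(S)+\tfrac12w(A_j\setminus S)\le k\theta+\sum_i(w_i-\theta)_++\tfrac12\bar w(A_j)=v_j^+ .$$

Let $U_J=[L]\setminus(A_1\cup\dots\cup A_{J-1})$. For $J\le r$, the averages of $v_j^+$ and of $v_j^-$ over $j=J,\dots,m$ are
$$\mu_J=M+\frac{\bar w(U_J)}{2(m-J+1)},\qquad \mu_J^-=M+\frac{\bar w(U_J\setminus H)}{2(m-J+1)} .$$
Both are determined by $w$ and $A_1,\dots,A_{J-1}$. Since $\bar w(H)\le M$ and $2(m-J+1)\ge m$,
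$$\mu_J^-\ \ge\ \mu_J-M/m\ \ge\ (1-\eta)\mu_J.\tag{3}$$

Call $w$ *typical at stage $J$* if
$$(1-2\eta)\mu_J\le v_j^-\le v_j^+\le(1+\eta)\mu_J\qquad\text{for all }j\ge J.\tag{4}$$

**Lemma 1.** *Fix $J\le r$, the blocks $A_1,\dots,A_{J-1}$ and a query $w$. Over the remaining blocks, $w$ fails to be typical at stage $J$ with probability at most $2m\,e^{-\eta^2k/2}$.*

*Proof.* Fix $j\ge J$. Each group of $U_J$ lies in $A_j$ independently with probability $1/(m-J+1)$. Thus $\mathbb Ev_j^+=\mu_J$ and $\mathbb Ev_j^-=\mu_J^-$.

Each of $v_j^\pm-M$ is a sum of independent variables in $[0,\mu_J/(2k)]$ and has mean at most $\mu_J$. Its variance is therefore at most $\mu_J^2/(2k)$. By Bernstein's inequality, a one-sided deviation of $\eta\mu_J$ has probability at most
$$\exp\Big(-\frac{\eta^2}{1/k+\eta/(3k)}\Big)\le e^{-\eta^2k/2}.$$
Now use (3) and a union bound. ∎

### 3.2 The Oracle

It is tempting to return the first block that is $\gamma$-optimal. That rule can leak information, since the optimal value depends on the hidden blocks. We instead compare with an upper bound on the optimum that is typically determined by the blocks already revealed.

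**Lemma 2.** *For each partition there is a deterministic $\gamma$-oracle with the following property. For each $J\le r$ there is a rule, using only $w$ and $A_1,\dots,A_J$, that outputs an action $(j,S)$ with $j\le J$ and its reward vector. This rule agrees with the oracle whenever $w$ is typical at stage $J$.*

*Proof.* The oracle selects an index $j$ and returns $(j,S)$, where $S$ is the lexicographically first set attaining $v_j$. This set and the reward vector depend only on $w$, $j$ and $A_j$. It suffices to show that, under (4), the selected index is at most $J$ and can be computed from $w,A_1,\dots,A_J$.

*Exact case.* Select the smallest maximizer of $c_jv_j$. This oracle is exact, so it is a $\gamma$-oracle. For $\eta\le1/10$ we have $e^{-4\eta}(1+\eta)<1-2\eta$. Hence (2) and (4) give $c_jv_j<c_Jv_J$ for all $j>J$. The selected index is therefore the smallest maximizer over $j\le J$.

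*Inexact case.* Let $v^*=\max_jv_j$, and define
$$\lambda_\ell=e^{\eta+2\eta(r-\ell)/r}\mu_\ell\quad(\ell\le r),\qquad \Lambda=\max\{v^*,\lambda_1,\dots,\lambda_r\}.$$
Select the smallest $j$ with $v_j\ge\gamma\Lambda$. If there is none, select the smallest maximizer of $v_j$. Since $\Lambda\ge v^*$, this is a $\gamma$-oracle.

Assume (4). For $j\ge J$ we have $v_j\le(1+\eta)\mu_J\le\lambda_J$. For $J\le\ell\le r$,
$$(m-\ell+1)\mu_\ell=(m-J+1)\mu_J-\sum_{j=J}^{\ell-1}v_j^+\le\big(m-\ell+1+2\eta(\ell-J)\big)\mu_J .$$
As $m-\ell+1\ge r$, this gives $\mu_\ell\le e^{2\eta(\ell-J)/r}\mu_J$, that is, $\lambda_\ell\le\lambda_J$. Consequently
$$\Lambda=\max\{v_1,\dots,v_{J-1},\lambda_1,\dots,\lambda_J\},\tag{5}$$
and the right side depends only on $w,A_1,\dots,A_{J-1}$.

It remains to show that some $j\le J$ passes the test. By (2) and (3), $v^*\ge\mu_\ell^-\ge(1-\eta)\mu_\ell$ for every $\ell\le r$. Hence $v^*\ge(1-\eta)e^{-3\eta}\Lambda$. Using (4) again,
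$$\max_{j\le J}v_j\ \ge\ \frac{1-2\eta}{1+\eta}\,v^*\ \ge\ (1-2\eta)(1-\eta)^2(1-3\eta)\Lambda\ \ge\ (1-7\eta)\Lambda=\gamma\Lambda .$$
So the rule computes the right side of (5) and takes the smallest $j\le J$ that passes the test. If none passes, which can happen only for an atypical query, it takes $j=J$. ∎

### 3.3 Proof of Theorem 1

Consider a simulated run in which the queries of round $J$ are answered by the stage-$J$ rule of Lemma 2. In this run, the queries of round $J$ depend only on the reduction's coins and $A_1,\dots,A_{J-1}$. Let $\pi$ be the probability that some query is atypical at the stage in which it is asked. By Lemma 1,
$$\pi\le 2mrq\,e^{-\eta^2k/2}\le qL^2e^{-\eta^2k/2}.\tag{6}$$

If all simulated queries are typical, then by induction on the rounds the real run coincides with the simulated one. Every returned action $(j,S)$ then has $j\le r$, so it gives total reward at most $k$ to the groups in $U_{r+1}$. In any run, this total is at most $L$.

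Fairness holds for every partition, and $\mathbb E|U_{r+1}|=L/2$. Therefore
$$\frac{\beta\tau_0L}{2}\ \le\ \mathbb E\sum_{i\in U_{r+1}}f^i(P)\ \le\ k+\pi L .$$
The left side is at least $2k$, so $\pi\ge k/L\ge1/L$. With (6), this gives $\eta^2k\le6\ln(qL)$. Since $k\ge\beta\tau_0L/8$,
$$\eta^2N\le 48/\tau_0=192e^4\,r .$$
Using $\eta\ge\varepsilon/7$ gives $r=\Omega(\varepsilon^2N)$. Using $\eta\ge1/(2r)$ gives $r=\Omega(N^{1/3})$. Together with $r\ge1$, these prove the theorem. ∎

**Remark 1 (The instance is a path problem).** Take a directed acyclic graph whose first edge selects $j$. The path then visits the groups in order and decides whether each belongs to $S$, while the vertex records how many have been taken. This realizes our instance with additive rewards on $O(mLk)$ edges.

**Remark 2 (Dual updates in the online framework).** Consider the full-information algorithm of [Golrezaei *et al.*, 2024] with noiseless rewards and horizon $T$. Its dual player sees only the reward vectors of proposed actions. Allow it to run $q$ copies of the online oracle and to play any proposed action, but let it set the weights of the copies at only $r\le\sqrt T$ common times.

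On our instance, the weighted reward function determines $w$. Take the online oracle that answers as in Lemma 2 for the last weights it saw, starting from the all-ones vector. It switches permanently to exponential weights after more than $\sqrt T$ changes, or on seeing a function of any other form. Before switching, it is $\gamma$-optimal except at the changes, so it is $\gamma$-no-regret.

With this oracle, the algorithm is an $(r+1,q)$-reduction whose lottery is its average play. Giving each group $\beta\tau$ therefore requires $r+1\ge cQ$, however large $T$ is.

## 4 Our Algorithm and Theoretical Guarantees

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ with the following property. Let $\gamma\in[1/2,1]$ and $q\ge C_\delta L^2$, and put $n=L/\ln(qL)$. Suppose that (1) is feasible and that all positive thresholds are at least $\tau\in(0,1]$. Then there is an $(r,q)$-reduction with*
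$$r\le C_\delta\log^3L\cdot\min\{1/\tau,\ 1+n^{1/3}+\varepsilon^2n\}$$
*that satisfies, for every $\gamma$-oracle,*
$$\mathbb Ef^i(P)\ge(\gamma-\delta)\tau^i\quad\forall i\in[L],\qquad \mathbb E\sum_if^i(P)\ge(\gamma-\delta)\,\mathrm{OPT}.$$
*The oracle may choose its answers adversarially after seeing all the queries of a round.*

We prove the theorem with $9\delta$ in place of $\delta$, assuming $\delta\le1/20$. Rescaling $\delta$ gives the statement.

### 4.1 The Covering Routine

We first treat a normalized problem. Let $d\ge3$, and let $Y\subset[0,W]^d$ be a finite set whose convex hull contains a vector with all coordinates at least $1$. For $w\ge0$, put $h(w)=\max_{y\in Y}w\cdot y$. The function $h$ is monotone, and
$$\|w\|_1\le h(w)\le W\|w\|_1.\tag{7}$$
The oracle returns some $y\in Y$ with $w\cdot y\ge\gamma h(w)$.

A parameter $p\in[1,d]$ controls the number of queries. Set
$$K=\lceil\delta^{-2}\ln d\rceil,\qquad \sigma=\frac{\delta}{1+\sqrt{2\ln(8d)}} .$$
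For $g\in\mathbb R^d$, let $w^g$ be the vector with coordinates $w_ie^{\sigma g_i}$. The routine uses a batch size $s$ and one of two query families.

- **Gaussian queries**, used if $\varepsilon\le\delta\sigma/2$. Set
$$a=\max\Big\{\Big(\frac pd\Big)^{1/3},\frac{2\varepsilon}{\delta\sigma}\Big\}\le1,\qquad s=\Big\lfloor \frac p{a^2}\Big\rfloor,\qquad t=a\sigma,\qquad\kappa=\frac{\delta t}8,$$
$$R=\Big\lceil1+\frac{dK}s+\frac{\ln(2Wd)+2\delta K}{\kappa}\Big\rceil .$$
Query $w^g$ for $\lceil16e^p(d+\ln(R/\delta))\rceil$ independent samples $g\sim\mathcal N(0,I_d)$.
- **Deletion queries**, used if $\varepsilon>\delta\sigma/2$. Set $s=\lceil p/\ln(d+1)\rceil$. Query every nonzero vector obtained from $w$ by zeroing fewer than $s$ coordinates. There are at most $(d+1)^{s-1}\le e^p$ of them.

> **Algorithm 1: Parallel covering**
>
> Maintain a measure $x$ on $Y$ and counters $z_1,\dots,z_d$, all initially zero. While some $z_i<K$, perform the following round.
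>
> 1. Set $w_i=(1-\delta)^{\lfloor z_i\rfloor}$ if $z_i<K$, and $w_i=0$ otherwise. Set $B=\emptyset$.
> 2. Submit the query family for $w$.
> 3. Call an answer $y$ *useful for $B$* if $\sum_{i\notin B}w_iy_i\ge(\gamma-3\delta)\|w\|_1$. While $|B|<s$ and some answer $y$ is useful for $B$:
>    - Increase $x(y)$ at rate $1$. At the same time, increase $z_i$ at rate $y_i$ for each $i\notin B$ with $w_i>0$.
>    - Stop when one of these counters reaches its next integer. Add to $B$ all coordinates whose counters do so.
>
> Output $x$ normalized to a probability distribution.

The first lemma is the usual multiplicative weights argument.

**Lemma 3.** *If Algorithm 1 terminates, the mean of its output is at least $\gamma-5\delta$ in every coordinate.*

*Proof.* Let $X$ be the total mass of $x$, and define
$$\Phi=\sum_{i:\,z_i<K}\int_{z_i}^\infty(1-\delta)^{\lfloor z\rfloor}\,dz .$$
Initially $\Phi=d/\delta$. Throughout a round, $\Phi\le\|w\|_1/\delta$. While $x(y)$ grows,
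$$\frac{d\Phi}{dX}=-\sum_{i\notin B}w_iy_i\le-(\gamma-3\delta)\,\delta\,\Phi,$$
and all jumps of $\Phi$ are downward. As long as some counter is below $K$, we have $\Phi\ge(1-\delta)^K/\delta$. So the final mass satisfies
$$X\le\frac{\ln d+K\ln\frac1{1-\delta}}{\delta(\gamma-3\delta)}\le\frac{(1+2\delta)K}{\gamma-3\delta}.$$
At termination, $\sum_yx(y)y_i\ge z_i=K$ for every $i$. Finally, $K/X\ge(\gamma-3\delta)/(1+2\delta)\ge\gamma-5\delta$. ∎

To count rounds, we use the smoothed potential
$$\Psi(w)=\mathbb E_{g\sim\mathcal N(0,I_d)}\ln h(w^g).$$
The next lemma says that either lowering the weights in $B$ decreases $\Psi$, or a random query has a fair chance of forcing the oracle to serve coordinates outside $B$.

**Lemma 4.** *Use the parameters of the Gaussian family. Let $w\ne0$ and $|B|\le s$. Obtain $\tilde w$ from $w$ by multiplying the coordinates in $B$ by $e^{-t}$. Suppose that $\Psi(w)-\Psi(\tilde w)<\kappa$. Then there is a set $E_B\subset\mathbb R^d$ of standard Gaussian measure at least $e^{-p}/16$ such that, for every $g'\in E_B$, every valid answer to $w^{g'}$ is useful for $B$.*

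*Proof.* The variable $\ln h(w^g)-\ln h(\tilde w^g)$ is nonnegative and has mean less than $\kappa$. By Markov's inequality and a Gaussian tail bound, with probability at least $1-\frac12-\frac14=\frac14$,
$$h(w^g)\le e^{2\kappa}h(\tilde w^g)\qquad\text{and}\qquad\|g\|_\infty\le\sqrt{2\ln(8d)}.\tag{8}$$
Let $E_B=\{g-a\mathbf 1_B:\ g\text{ satisfies (8)}\}$.

*The measure of $E_B$.* Let $\nu=\mathcal N(0,I_d)$ and $\nu'=\mathcal N(-a\mathbf 1_B,I_d)$. Then $\nu'(E_B)\ge1/4$. By the Cauchy–Schwarz inequality,
$$\frac1{16}\le\nu'(E_B)^2\le\nu(E_B)\int\Big(\frac{d\nu'}{d\nu}\Big)^2d\nu=\nu(E_B)\,e^{a^2|B|}\le\nu(E_B)\,e^p.$$

*Usefulness.* Let $g$ satisfy (8), let $g'=g-a\mathbf 1_B$, and put $u=w^{g'}=\tilde w^g$. The vector $w^g$ is $u$ with the coordinates in $B$ multiplied by $e^t$. So any valid answer $y$ to $u$ satisfies
$$e^{2\kappa}h(u)\ \ge\ h(w^g)\ \ge\ w^g\cdot y\ \ge\ \gamma h(u)+t\sum_{i\in B}u_iy_i .$$
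We have $e^{2\kappa}-1\le4\kappa=\delta t/2$, and $\varepsilon\le\delta t/2$ by the choice of $a$. Hence $\sum_{i\in B}u_iy_i\le\delta h(u)$. By (7),
$$\sum_{i\notin B}u_iy_i\ge(\gamma-\delta)h(u)\ge(\gamma-\delta)\|u\|_1 .$$
Since $\sigma\|g'\|_\infty\le\delta$, we have $e^{-\delta}w\le u\le e^\delta w$. Therefore
$$\sum_{i\notin B}w_iy_i\ge e^{-2\delta}(\gamma-\delta)\|w\|_1\ge(\gamma-3\delta)\|w\|_1 .\qquad∎$$

The proof shows where $\varepsilon^2$ comes from. A shift on $s$ coordinates hides within the Gaussian noise when its size is about $\sqrt{p/s}$. To constrain the oracle, the shift must also exceed about $\varepsilon$. This limits $s$ to about $p/\varepsilon^2$.

**Lemma 5.** *Suppose that $W\le2d/\delta$. Algorithm 1 makes $O_\delta(de^p)$ queries per round. With probability at least $1-\delta$, it terminates within*
$$O_\delta\big(\log^3d\cdot\big((d/p)^{1/3}+\varepsilon^2d/p\big)\big)\ \text{ rounds.}$$

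*Proof.* Call a round *full* if it ends with $|B|\ge s$, and *short* otherwise. Each counter reaches at most $K$ positive integers, so there are at most $dK/s$ full rounds. A short round ends with no answer useful for $B$.

*Gaussian queries.* Condition on the state at the start of a round. There are at most $2^d$ sets $B$ satisfying the hypotheses of Lemma 4. The samples miss a given $E_B$ with probability at most $e^{-d}\delta/R$. So with probability at least $1-\delta$, the samples meet every such $E_B$ in each of the first $R$ rounds. Assume this event.

At the end of a short round, Lemma 4 implies $\Psi(\tilde w)\le\Psi(w)-\kappa$. The next weight vector is at most $\tilde w$, because $1-\delta\le e^{-t}$. Since $\Psi$ is monotone, no round increases it, and every short round other than the last round decreases it by at least $\kappa$.

By (7) and Jensen's inequality, initially $\Psi\le\ln(Wde^{\sigma^2/2})\le\ln(2Wd)$. While some $w_i>0$, (7) gives
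$$\Psi(w)\ge\mathbb E\ln(w_ie^{\sigma g_i})=\ln w_i\ge-2\delta K.$$
Thus the algorithm terminates within $R$ rounds. Since $s\ge p/(2a^2)$,
$$R=O_\delta\Big(\frac{a^2d\log d}{p}+\frac{\log^{3/2}d}{a}\Big)=O_\delta\Big(\Big(\frac dp\Big)^{1/3}\log^{3/2}d+\frac{\varepsilon^2d}{p}\log^2d\Big).$$
In particular $\ln(R/\delta)=O_\delta(d)$, which gives the bound on the number of queries.

*Deletion queries.* Suppose that $|B|<s$ and $w(B)\le\delta\|w\|_1$. By (7), the answer to the query that zeroes $B$ satisfies $\sum_{i\notin B}w_iy_i\ge\gamma(1-\delta)\|w\|_1$, so it is useful for $B$.

A short round therefore ends with $w(B)>\delta\|w\|_1$, and it multiplies $\|w\|_1$ by at most $1-\delta^2$. Until termination, $e^{-2\delta K}\le\|w\|_1\le d$. So there are $O_\delta(\log d)$ short rounds. There are $O_\delta((d/p)\log^2d)$ full rounds. This is $O_\delta(\varepsilon^2(d/p)\log^3d)$, because $\varepsilon>\delta\sigma/2$. ∎

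When $W$ is small, we use the classical sequential method instead.

**Lemma 6** (cf. [Plotkin *et al.*, 1995])**.** *With one query in each of $R'=\lceil W\delta^{-2}\ln d\rceil$ rounds, one can find a distribution over the answers whose mean is at least $\gamma-2\delta$ in every coordinate.*

*Proof.* Start with $w=\mathbf 1$. In each round, query $w$, receive $y$, and multiply each $w_i$ by $1-\delta y_i/W$. Let $\bar y$ be the average answer. By (7), each round multiplies $\|w\|_1$ by at most $1-\delta\gamma/W$. At the end,
$$(1-\delta)^{R'\bar y_i/W}\le w_i\le d\,e^{-\delta\gamma R'/W}.$$
Taking logarithms gives $(\delta+\delta^2)\bar y_i\ge\delta\gamma-\delta^2$, so $\bar y_i\ge\gamma-2\delta$. ∎

### 4.2 Proof of Theorem 2

**Preprocessing.** In the first round, query each unit vector $e_i$ and the all-ones vector. Call the answers $x_i$ and $x_0$, and put $V=\sum_if^i(x_0)$. Every action has total reward at most $2V$. If $V=0$ there is nothing to prove, so assume $V>0$.

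Call group $i$ *easy* if $f^i(x_i)\ge L\tau^i/\delta$. Every other group has $\tau^i>0$, and satisfies $f^i(x)/\tau^i\le\min\{2L/\delta,1/\tau\}$ for all actions $x$.

**Parallel runs.** Consider the $O_\delta(1)$ guesses $v=\delta V(1+\delta)^j\le2V$, where $j=0,1,\dots$. For each guess, form a normalized problem. Its coordinates are $f^i/\tau^i$ for the groups that are not easy, together with $\sum_if^i/v$. Form one more problem without this last coordinate. If that problem has no coordinates, regard $x_0$ as its solution.

Duplicate coordinates so that each problem has $d=L+1$. In all of them we may take
$$W=\max\{2/\delta,\ \min\{2L/\delta,1/\tau\}\}\le 2d/\delta .$$
Each coordinate is a nonzero nonnegative combination of the $f^i$, so the given oracle answers all queries.

Run the problems in parallel, using whichever of Lemmas 5 and 6 has the smaller round bound. Stop every run at that bound, including runs whose guess is infeasible.

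Each round uses at most $C'Le^p$ queries, for some $C'=C'(\delta)\ge1$. Choose $p=\min\{d,\ln(q/(C'L))\}$. If $q\ge eC'L^2$, then $p\ge1$ and $d/p=O_\delta(1+n)$. This gives the stated numbers of queries and rounds.

**Output.** Among lotteries over all returned actions, output one that maximizes total reward subject to $f^i(P)\ge(\gamma-8\delta)\tau^i$ for all $i$. If this linear program is infeasible, output $x_0$.

Consider the run with the largest guess $v\le\mathrm{OPT}$. If $\mathrm{OPT}<\delta V$, consider instead the run without a guess. This run's normalized problem is feasible. By Lemmas 3, 5 and 6, with probability at least $1-\delta$ it yields a lottery $P'$ whose normalized coordinates are all at least $\gamma-5\delta$.

Now mix $P'$ with probability $1-2\delta$, the action $x_0$ with probability $\delta$, and each of $x_1,\dots,x_L$ with probability $\delta/L$. In this mixture:

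- Each easy group receives at least $\tau^i$.
- Each other group receives at least $(\gamma-7\delta)\tau^i$.
- If $\mathrm{OPT}<\delta V$, the action $x_0$ alone contributes more than $\mathrm{OPT}$ to the total reward.
- Otherwise $v\ge\mathrm{OPT}/(1+\delta)$, and the total reward is at least $(\gamma-7\delta)v\ge(\gamma-8\delta)\mathrm{OPT}$.

So with probability at least $1-\delta$, the output attains the factor $\gamma-8\delta$ in the objective and in every constraint. Rewards are nonnegative, so it attains $\gamma-9\delta$ in expectation. ∎

### 4.3 Tightness

**Corollary 1.** *Fix $\delta\in(0,1/2)$. Let $\gamma\in[1/2,1]$, $0<\beta\le\gamma-\delta$ and $q\ge C_\delta L^2$, for a sufficiently large $C_\delta$. On instances with common threshold $\tau\in(0,1]$, the minimum number of rounds of a $\beta$-fair reduction lies between $cQ$ and $C_\delta Q\log^3L$.*

*Proof.* The lower bound is Theorem 1. If $\beta>1/4$, the upper bound is Theorem 2, since $n\le4N$. If $\beta\le1/(2L)$, query the unit vectors in one round and mix the answers uniformly. Each group then receives at least $\gamma\tau/L\ge\beta\tau$.

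In the remaining case, divide the groups as evenly as possible into $b=\lfloor1/(4\beta)\rfloor\le L/2$ parts. Each part has between $2$ and $2L/b=O(\beta L)$ groups. Apply Theorem 2 with accuracy $1/4$ to all parts in parallel, giving each $\lfloor q/b\rfloor$ queries per round. This budget meets the hypothesis of Theorem 2 when $C_\delta$ is large enough, and its logarithm is $\Omega(\ln(qL))$. So each part has $n=O(N)$. The uniform mixture of the $b$ outputs gives each group at least $\tau/(4b)\ge\beta\tau$ in expectation. ∎

**Remark 3 (The running examples).** Take constant $\beta$, $\tau\le1/L$ and polynomial $q$ within the range of Corollary 1.

- With the guarantee of Example 1, the optimal number of rounds is $\widetilde\Theta(L^{1/3})$.
- With only the guarantee of Example 2, it is $\widetilde\Theta(L)$. The same holds for $\gamma=0.99$.
- With the guarantee of Example 3, it is $\widetilde\Theta(L^{1/3}+\varepsilon^2L)$. Better accuracy saves rounds quadratically until $\varepsilon$ reaches about $L^{-1/3}$. Beyond that point it saves at most polylogarithmic factors.

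## 5 Discussion

For $\gamma\ge1/2$, $\beta$ bounded away from $\gamma$, and at least a suitable quadratic number of calls per round, we have determined the round complexity of black-box group fairness up to $O(\log^3L)$. At a fixed approximation factor below one, no polynomial amount of parallelism substantially shortens the alternation between reweighting and optimizing.

The lower bound concerns reductions that rely only on the oracle's guarantee. It does not apply to algorithms that inspect the reward functions, or that exploit the behavior of a particular solver such as the greedy algorithm. The upper bound is for the offline problem with exactly observed rewards. Three questions remain open: the exact logarithmic factors, the dependence on $\delta$ as $\beta$ approaches $\gamma$, and the number of dual updates needed under noisy bandit feedback.
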